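# The statistical price of Lipschitz and weakly convex denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy a denoiser loses when it must be $L$-Lipschitz, or the proximal operator of a weakly convex penalty. Such constraints give stability and convergence guarantees, but their cost has mostly been measured by experiment. We bound the best constrained risk under any bounded prior, from above and below, in terms of the unconstrained risk at higher noise levels. On every star-shaped signal class, in any dimension, some $L$-Lipschitz proximal denoiser is then within a factor $2L\log\frac{L}{L-1}-1$ of the minimax risk. This factor cannot be lowered by $1/L$, even for arbitrary $L$-Lipschitz maps. For monotone step signals we find the optimal rate for every $L$. In particular, no convex penalty attains the minimax rate for these signals.

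## 1 Introduction

Consider the recovery of a signal $x$ in a known class $K\subset\mathbb R^n$ from $y=x+\sigma Z$, where $Z\sim N(0,I_n)$, by

$$\operatorname{Prox}_\phi(y)=\arg\min_u\ \tfrac12\|u-y\|^2+\phi(u).\tag{1}$$

The penalty $\phi$ is proper, lower semicontinuous (lsc) and $M$-weakly convex: $\phi+\frac M2\|\cdot\|^2$ is convex, with $0\le M<1$. The map (1) is then $L$-Lipschitz, where throughout the paper

$$L=\frac1{1-M},\qquad \frac1M=\frac L{L-1}\in(1,\infty].$$

We write $\mathcal P_L$ for the set of maps (1), and $\mathrm{Lip}_L$ for the set of all $L$-Lipschitz maps of $\mathbb R^n$. Both sets are invariant under $D\mapsto\sigma^{-1}D(\sigma\,\cdot)$, so we take $\sigma=1$.

The risk of a denoiser is $R(D,x)=\mathbb E\|D(x+Z)-x\|^2$. Minimizing $\sup_{x\in K}R(D,x)$ over measurable maps, over $\mathrm{Lip}_L$ and over $\mathcal P_L$ defines three minimax risks

$$\mathcal R(K)\le\mathcal R^{\rm lip}_L(K)\le\mathcal R^{\rm prox}_L(K).$$

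We ask how far apart they can be.

### 1.1 Constrained denoisers

Nonexpansive denoisers ($L=1$), which include all convex penalties, yield convergent iterative reconstruction methods [22]. In experiments they denoise worse than unconstrained ones, and weakly convex penalties recover part of the loss [10]. Hurault, Leclaire and Papadakis [15, Appendix F] argue from experiments that making the residual $\mathrm{Id}-D$ nonexpansive is less harmful than making $D$ nonexpansive. Experiments cannot tell whether such losses come from the constraint itself or from the architecture and its training.

### 1.2 Known statistical results

The risk of a given convex penalty or constraint is well understood [5, 21]. On convex classes, under mild assumptions, the suboptimality of least squares is due to its bias [17]. For separable rules, soft and firm thresholding are compared in [7]. Celentano and Montanari [4] prove a gap between convex penalties and Bayes procedures in proportional asymptotics. Leong et al. [18] ask when the best regularizer for a data source is convex, with likelihood as the criterion.

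The unconstrained risk $\mathcal R(K)$ is known up to constants on star-shaped classes, through estimators built on packings [23]. These classes include all convex sets and all cones, such as sparse vectors and low-rank tensors. For monotone signals with $k\ge2$ pieces, Gao, Han and Zhang [9] showed that the minimax rate is $k\log\log(16n/k)$. They attain it with a nonconvex method, whereas isotonic regression gives $k\log(en/k)$ [2].

To our knowledge, two questions have remained open: what a given Lipschitz constant costs on general classes, and whether any convex penalty attains the rate of [9].

### 1.3 Contributions and outline

In Section 2, we describe $\mathcal P_L$ and reduce minimax bounds to bounds for finitely supported priors.

In Section 3, we construct a denoiser by weak optimal transport. Theorem 1 shows that its risk is at most an average of the optimal errors at noise levels between $1$ and $1/M$. It also shows that every $L$-Lipschitz denoiser pays for these noise levels.

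In Section 4, Theorem 2 locates the worst ratio $\mathcal R^{\rm lip}_L/\mathcal R$, and likewise $\mathcal R^{\rm prox}_L/\mathcal R$, over star-shaped classes to within an additive $1/L$. The ratio is $2\log\frac1{L-1}+O(1)$ as $L\to1$, and $1+\Theta(1/L)$ as $L\to\infty$. This gives a worst-case proof of the observation in [15]: a nonexpansive residual costs at most a factor $1.78$, while a nonexpansive denoiser can cost a factor of order $n$.

In Section 5, Theorem 3 gives the optimal rate for monotone step signals for all $n$, $k$ and $L$.

## 2 Proximal denoisers

This section collects the properties of $\mathcal P_L$ that we need.

### 2.1 Characterization

The following fact is known [20, 13].

**Proposition 1 (Proximal denoisers).** *We have $\mathcal P_L=L\,\mathcal P_1$. This is the set of $L$-Lipschitz gradients of convex functions on $\mathbb R^n$.*

*Proof.* Write $\phi(u)=Lf(u/L)-\frac M2\|u\|^2$ with $f$ convex. Up to a term independent of $u$, the objective in (1) equals $L\big(f(u/L)+\frac12\|u/L-y\|^2\big)$. Hence $\operatorname{Prox}_\phi=L\operatorname{Prox}_f$. The description of $\mathcal P_1$ is Moreau's theorem [20]. ∎

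Thus $\mathcal P_L$ is convex, increases with $L$, and is closed under locally uniform limits. Also, $\mathcal P_2$ consists exactly of the maps $\mathrm{Id}-\nabla g$ with $\nabla g$ nonexpansive.

### 2.2 From priors to signal classes

For a prior $\pi$, let $R(D,\pi)=\int R(D,x)\,\pi(dx)$.

**Proposition 2 (Minimax principle, proof in Appendix A).** *Suppose that $\inf_{D\in\mathcal P_L}R(D,\pi)\le B$ for every finitely supported prior $\pi$ on $K$. Then some $D\in\mathcal P_L$ satisfies $R(D,x)\le B$ for all $x\in K$.*

## 3 Bayes risk under a Lipschitz constraint

In this section, $X\sim\pi$ is bounded and independent of $Z$. For $\theta\in[0,1]$, let $Y_\theta=\theta X+Z$, with density $p_\theta$ and differential entropy $h(Y_\theta)$. Set

$$m(\theta)=\mathbb E\big\|X-\mathbb E[X\mid Y_\theta]\big\|^2 .$$

This is the minimum mean squared error at noise level $1/\theta$. The actual observation is $Y=Y_1$.

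Section 3.1 recalls known results, Section 3.2 constructs the denoiser, and Section 3.3 bounds the risk.

### 3.1 Preliminary results

**Lemma 1 (Gaussian channel).** *Let $\tau=1-M$.*

*(i) The function $\log p_\theta+\frac12\|\cdot\|^2$ is convex and Lipschitz.*

*(ii) $\mathcal I:=h(Y_1)-h(Y_M)=I(X;Y_1)-I(X;Y_M)=\int_M^1\theta\,m(\theta)\,d\theta$.*

*(iii) $W_2^2(p_1,p_M)\le\tau^2\,\mathbb E\|X\|^2-\tau\int_M^1m(\theta)\,d\theta$.*

*Proof.* Up to a constant, the function in (i) is $y\mapsto\log\mathbb E\exp(\theta\langle X,y\rangle-\theta^2\|X\|^2/2)$. Point (ii) is the I-MMSE identity [14].

Point (iii) is the Benamou–Brenier bound [3]. Let $v_\theta(y)=\mathbb E[X\mid Y_\theta=y]$. For test functions $f$, we have $\frac d{d\theta}\mathbb Ef(Y_\theta)=\mathbb E\langle\nabla f,v_\theta\rangle(Y_\theta)$. The field $v_\theta$ is bounded and uniformly Lipschitz, so its flow carries $p_M$ to $p_\theta$. By Cauchy–Schwarz, the mean squared displacement up to $\theta=1$ is at most $\tau\int_M^1\mathbb E\|v_\theta(Y_\theta)\|^2d\theta$. Finally, $\mathbb E\|v_\theta(Y_\theta)\|^2=\mathbb E\|X\|^2-m(\theta)$. ∎

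We also use two published theorems. Write $\Psi^\square(y)=\min_u\Psi(u)+\frac12\|u-y\|^2$ for the Moreau envelope of a convex function $\Psi$.

**Weak transport duality [11, 12].** For probability measures $\mu,\nu$ with finite second moments,

$$\min_{Y\sim\mu,\ U\sim\nu}\ \tfrac12\mathbb E\big\|Y-\mathbb E[U\mid Y]\big\|^2=\max_\Psi\ \int\Psi^\square d\mu-\int\Psi\,d\nu .\tag{2}$$

The minimum is over couplings, and the maximum is over lsc convex $\nu$-integrable functions. Both are attained.

**Jacobian equation [19].** If the gradient $T$ of a convex function pushes a density $q$ to a density $q'$, then

$$q(y)=q'(T(y))\det\nabla T(y)\quad\text{for $q$-almost every }y.\tag{3}$$

### 3.2 The transport denoiser

Since $X=L(Y_1-Y_M)$, estimating $X$ amounts to predicting $Y_M$ from $Y_1$. We take a maximizer $\Psi$ of (2) for $\mu=p_1$ and $\nu=p_M$, and define

$$g=\Psi^\square,\qquad T=\operatorname{Prox}_\Psi=\mathrm{Id}-\nabla g,\qquad D_\pi=L\nabla g .\tag{4}$$

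The function $g$ is convex with a $1$-Lipschitz gradient, so $D_\pi\in\mathcal P_L$. For $M=0$, the idea of matching the residual to the law of the noise appears in [6].

Let $(Y,U)$ be an optimal coupling in (2), and set $\tilde Y=Y+U-T(Y)$. This variable is familiar from Wasserstein projections in the convex order [1].

**Lemma 2 (Optimality conditions, proof in Appendix B).** *Almost surely, $\mathbb E[U\mid Y]=T(Y)$ and $T(\tilde Y)=U$. Moreover, $\mathbb Eg(\tilde Y)=\mathbb Eg(Y)$.*

It follows that $\mathbb E[\tilde Y\mid Y]=Y$, and that

$$2\eta:=\mathbb E\|U-T(Y)\|^2=\mathbb E\|Y_M\|^2-\mathbb E\|T(Y)\|^2=\mathbb E\|\tilde Y\|^2-\mathbb E\|Y\|^2.\tag{5}$$

The main step bounds the degrees of freedom of $\nabla g$ by an entropy difference. It combines the trace–determinant argument of Talagrand [24] with a convex order comparison of the kind used in [8].

**Proposition 3 (Degrees of freedom).** *We have $\mathbb E\,\Delta g(Y)\le\mathcal I+\eta$.*

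*Proof.* The Lipschitz map $T$ sends null sets to null sets, and $T(\tilde Y)=U$ has a density. Hence $\tilde Y$ has a density $\tilde p$.

We first move the Laplacian from $Y$ to $\tilde Y$. The function $g_s=g*N(0,sI_n)$ is convex. Jensen's inequality and Lemma 2 therefore give

$$\mathbb E(g_s-g)(Y)\le\mathbb E(g_s-g)(\tilde Y).$$

Since $\nabla g$ is $1$-Lipschitz, the function

$$\frac2s(g_s-g)=\frac1s\int_0^s(\Delta g)*N(0,s'I_n)\,ds'$$

takes values in $[0,n]$ and tends to $\Delta g$ almost everywhere as $s\to0$. Both variables have densities, so $\mathbb E\Delta g(Y)\le\mathbb E\Delta g(\tilde Y)$.

Next, apply $1-t\le-\log t$ to the eigenvalues of $\nabla T$. With (3) and $\log t\le t-1$, this gives, almost surely,

$$\Delta g(\tilde Y)\le\log\frac{p_M(U)}{\tilde p(\tilde Y)}\le\log p_M(U)-\log p_1(\tilde Y)+\Big(\frac{p_1(\tilde Y)}{\tilde p(\tilde Y)}-1\Big).$$

The first term on the right has mean $-h(Y_M)$, and the bracket has nonpositive mean. For the middle term, Lemma 1(i), Jensen's inequality and (5) give

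$$-\mathbb E\log p_1(\tilde Y)\le-\mathbb E\log p_1(Y)+\tfrac12\big(\mathbb E\|\tilde Y\|^2-\mathbb E\|Y\|^2\big)=h(Y_1)+\eta .\qquad∎$$

### 3.3 Risk bounds

**Theorem 1 (Constrained Bayes risk).** *Let $\pi$ have bounded support, and let $L\ge1$.*

*(i) The denoiser (4) satisfies*

$$R(D_\pi,\pi)\le L\int_M^1(2\theta-M)\,m(\theta)\,d\theta .$$

*(ii) For every $D\in\mathrm{Lip}_L$ and every $\theta\in(M,1]$,*

$$R(D,\pi)\ge L^2(\theta-M)^2\,m(\theta).$$

The weight $L(2\theta-M)$ is a probability density on $[M,1]$. For convex penalties, the bound in (i) equals $2I(X;Y)$. As $L\to\infty$, it tends to the unconstrained optimum $m(1)$.

*Proof.* (i) Write $D=D_\pi(Y)$, $r=\mathbb E\|X-D\|^2$ and $\kappa=\mathbb E\langle X,X-D\rangle$. By (4),

$$T(Y)=Y_M+\tau(X-D).$$

Stein's identity gives $\mathbb E\langle Z,\tau D\rangle=\mathbb E\Delta g(Y)$. Expanding $\mathbb E\|T(Y)\|^2$, and then using (5) and Proposition 3, we obtain

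$$\tau^2r+2M\tau\kappa=2\,\mathbb E\Delta g(Y)-2\eta\le2\mathcal I.\tag{6}$$

By Lemma 2, $\tau^2\mathbb E\|D\|^2=\mathbb E\|Y-T(Y)\|^2$ is twice the value of (2). By Jensen's inequality, it is at most $W_2^2(p_1,p_M)$. Lemma 1(iii) then yields

$$2\kappa=r+\mathbb E\|X\|^2-\mathbb E\|D\|^2\ge r+\frac1\tau\int_M^1m(\theta)\,d\theta .$$

We insert this in (6). Since $\tau+M=1$, we get $\tau r\le2\mathcal I-M\int_M^1m$, and Lemma 1(ii) gives the claim.

(ii) We turn $D$ into an estimator from $Y_\theta$. Since $L(1-\theta)<1$, the equation

$$G(w)=D\big(w+(1-\theta)G(w)\big)$$

has a unique solution $G(w)$, which is continuous in $w$. Because $Y_\theta+(1-\theta)X=Y$,

$$\|G(Y_\theta)-X\|\le\|D(Y)-X\|+L(1-\theta)\|G(Y_\theta)-X\|.$$

It remains to note that $1-L(1-\theta)=L(\theta-M)$ and $\mathbb E\|G(Y_\theta)-X\|^2\ge m(\theta)$. ∎

The fixed point in (ii) is a form of the resolvent identity. For convex penalties, it reflects the monotonicity of the normalized risk in the noise level, as in [21].

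Let $m_0>0$ be the minimum mean squared error of a uniform random sign in standard Gaussian noise.

**Corollary 1 (Two signals).** *Let $D\in\mathrm{Lip}_L$ and $b_x=D(x+Z)-x$. If $d=\|x-x'\|\in[2,1/M]$ and $u=(x-x')/d$, then*

$$\mathbb E\langle b_x,u\rangle^2+\mathbb E\langle b_{x'},u\rangle^2\ge m_0/2 .$$

*Proof.* Let $\bar x=(x+x')/2$, and condition on the component $Z^\perp$ of $Z$ orthogonal to $u$. The map $s\mapsto\langle D(\bar x+Z^\perp+su)-\bar x,u\rangle$ is an $L$-Lipschitz denoiser for the uniform prior on $\{\pm d/2\}$. Apply Theorem 1(ii) with $\theta=2/d$. Then $L(\theta-M)\ge\theta/2$ and $\theta^2m(\theta)=m_0$, so the average of the two errors is at least $m_0/4$. ∎

## 4 The price of the constraint

We now pass from priors to signal classes. A set $K$ is star-shaped if some $x_0\in K$ satisfies $x_0+\theta(K-x_0)\subset K$ for all $\theta\in[0,1]$.

### 4.1 Dimension-free bounds

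For $L>1$, define

$$P_+(L)=2L\log\frac L{L-1}-1,\qquad P_-(L)=2L^2\log\frac L{L-1}-2L .$$

**Theorem 2 (Price on star-shaped classes).** *Let $L>1$.*

*(i) For every $n$ and every star-shaped $K\subset\mathbb R^n$, some $M$-weakly convex penalty $\phi$ satisfies*

$$\sup_{x\in K}R(\operatorname{Prox}_\phi,x)\le P_+(L)\,\mathcal R(K).$$

*(ii) For every $\varepsilon>0$, some finite union of rays $K$ satisfies $\mathcal R(K)>0$ and*

$$\mathcal R_L^{\rm lip}(K)\ge\big(P_-(L)-\varepsilon\big)\,\mathcal R(K).$$

We prove (i) here and (ii) in Appendix C.

*Proof of (i).* Let $X$ have a finitely supported law on $K$. The variable $x_0+\theta(X-x_0)$ also lies in $K$, and its Bayes risk at unit noise is $\theta^2m(\theta)$. Hence $m(\theta)\le\mathcal R(K)/\theta^2$. Theorem 1(i) gives

$$R(D_\pi,\pi)\le L\,\mathcal R(K)\int_M^1\frac{2\theta-M}{\theta^2}\,d\theta=P_+(L)\,\mathcal R(K),$$

and Proposition 2 concludes. ∎

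The two bounds are close for every $L$. Indeed,

$$P_+(L)=1+\sum_{j\ge1}\frac2{(j+1)L^j},\qquad P_-(L)=1+\sum_{j\ge1}\frac2{(j+2)L^j},$$

so that $0<P_+(L)-P_-(L)<1/L$.

| $L$ | 1.001 | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|---|
| $P_-(L)$, rounded down | 11.84 | 7.39 | 3.60 | 1.54 | 1.07 |
| $P_+(L)$, rounded up | 12.84 | 8.33 | 4.28 | 1.78 | 1.11 |

The column $L=2$ covers the denoisers $\mathrm{Id}-\nabla g$ with nonexpansive residual. The best of them loses less than $2.5$ dB on any star-shaped class.

Some assumption on $K$ is necessary. Take $K=\{\pm1/(2M)\}\subset\mathbb R$ with $M\le1/2$. Then $\mathcal R(K)$ is exponentially small in $1/M^2$, while Corollary 1 gives $\mathcal R_L^{\rm lip}(K)\ge m_0/4$.

### 4.2 Fixed dimension

The logarithmic price already appears in logarithmic dimension. Below, $\asymp$ denotes equality up to universal constants.

**Corollary 2 (Price in dimension $n$, proof in Appendix D).** *For $n\ge1$ and $L\ge1$, with suprema over cones $K\neq\{0\}$ in $\mathbb R^n$,*

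$$\sup_K\frac{\mathcal R_L^{\rm lip}(K)}{\mathcal R(K)}\ \asymp\ \sup_K\frac{\mathcal R_L^{\rm prox}(K)}{\mathcal R(K)}\ \asymp\ \min\Big\{n,\ \log\frac{eL}{L-1}\Big\}.$$

In particular, there are cones of bounded minimax risk on which no nonexpansive denoiser beats the identity by more than a constant factor.

## 5 Monotone step signals

Let $\Theta_k\subset\mathbb R^n$ be the cone of nondecreasing vectors that take at most $k$ values. Two results are known for $2\le k\le n$:

- The minimax risk satisfies $\mathcal R(\Theta_k)\asymp k\log\log(16n/k)$ [9].
- Isotonic regression, which belongs to $\mathcal P_1$, has risk at most $k\log(en/k)$ on $\Theta_k$ [2].

The next theorem gives the whole transition between these two rates.

**Theorem 3 (Optimal rate for step signals).** *For $2\le k\le n$ and $L\ge1$,*

$$\mathcal R_L^{\rm lip}(\Theta_k)\ \asymp\ \mathcal R_L^{\rm prox}(\Theta_k)\ \asymp\ k\log\log\frac{16n}k+k\log\min\Big\{\frac nk,\ \frac L{L-1}\Big\}.$$

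Isotonic regression is therefore rate optimal among all nonexpansive estimators, and no convex penalty attains the minimax rate. As $n/k\to\infty$, that rate is attainable exactly when $L-1\ge(\log(n/k))^{-O(1)}$.

The upper bound is proved in Appendix E.

*Proof of the lower bound.* The first term comes from [9]. For the second, let $\Lambda=\min\{n/k,1/M\}$. We may assume $\Lambda\ge16$, since otherwise the first term dominates.

Set $J=\lfloor\log_4\Lambda\rfloor$, $\ell=\lfloor n/k\rfloor$ and $\mathcal T=\{0,\dots,\ell\}^{k-1}$. For $t\in\mathcal T$, define $x^t\in\Theta_k$ by

$$x^t_p=2\sum_{i=1}^{k-1}\mathbf 1\{p>(i-1)\ell+t_i\}.$$

Join $t$ and $t'$ by an edge if they differ in a single coordinate $i$, by $4^j$ for some $0\le j<J$. The two signals are then at distance $2^{j+1}\in[2,1/M]$, so Corollary 1 applies. Since $4^j\le(\ell+1)/4$, there are at least $\frac34(k-1)J|\mathcal T|$ edges.

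Now fix $t$. Up to sign, the unit directions of its edges are normalized indicators of intervals that lie in the $i$-th block of length $\ell$ and are adjacent to the $i$-th jump. Directions for different jumps, or for opposite sides of one jump, are orthogonal. On the same side, their inner products are $2^{-|j-j'|}$. The Gram matrix thus has norm at most $3$, so these directions satisfy $\sum_u\langle b,u\rangle^2\le3\|b\|^2$ for every $b$.

Summing Corollary 1 over all edges gives, for every $D\in\mathrm{Lip}_L$,

$$3\sum_{t\in\mathcal T}R(D,x^t)\ge\frac{m_0}2\cdot\frac34(k-1)J|\mathcal T|.$$

Some $x^t$ therefore has risk at least $m_0(k-1)J/8$. ∎

## 6 Conclusion

An $L$-Lipschitz denoiser at noise level $\sigma$ pays for the ambiguity of the signal at noise levels up to $\sigma L/(L-1)$, and weak optimal transport gives a proximal denoiser that pays for no others. This determines the worst-case price on star-shaped classes, with its leading constant as $L\to1$, and the optimal rate for monotone step signals.

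We have not determined the exact price between $P_-(L)$ and $P_+(L)$. Our penalties depend on the class and on the noise level, and we make no claim that they can be computed efficiently.

## A Proof of Proposition 2 (Minimax principle)

Fix a finite set $F\subset K$ and $\varepsilon>0$. The set

$$\{\rho\in\mathbb R^F:\ \text{some }D\in\mathcal P_L\text{ has }R(D,x)\le\rho_x\text{ for all }x\in F\}$$

is convex and upward closed. Suppose that it does not contain the constant vector $B+\varepsilon$. A separating hyperplane then has a nonnegative normal. Normalizing it gives a prior with $\inf_{D\in\mathcal P_L}R(D,\pi)\ge B+\varepsilon$, a contradiction.

Hence the sets $\{D\in\mathcal P_L:R(D,x)\le B+\varepsilon\}$, for $x\in K$ and $\varepsilon>0$, have the finite intersection property. By Fatou's lemma, they are closed under locally uniform convergence. Since $\|D(x)-x\|\le\sqrt{R(D,x)}+L\sqrt n$, they are compact by the Arzelà–Ascoli theorem. Their intersection is therefore nonempty. ∎

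## B Proof of Lemma 2 (Optimality conditions)

Let $\bar U=\mathbb E[U\mid Y]$. The definition of $g$ and Jensen's inequality give

$$g(Y)\le\Psi(\bar U)+\tfrac12\|Y-\bar U\|^2,\qquad\mathbb E\Psi(\bar U)\le\mathbb E\Psi(U).$$

The two sides of (2) are equal, so both inequalities are equalities, the first almost surely. Thus $\bar U=T(Y)$, and $\xi=Y-\bar U$ belongs to $\partial\Psi(\bar U)$.

The variable $\Psi(U)-\Psi(\bar U)-\langle\xi,U-\bar U\rangle$ is nonnegative and has mean zero, so it vanishes almost surely. This gives $\xi\in\partial\Psi(U)$, that is, $T(\tilde Y)=T(U+\xi)=U$.

Finally, $g(\tilde Y)=\Psi(U)+\frac12\|\xi\|^2$ and $g(Y)=\Psi(\bar U)+\frac12\|\xi\|^2$ have the same mean. ∎

## C Proof of Theorem 2(ii) (Lower bound on the price)

We superpose the classical single-spike prior [16] at geometrically spaced amplitudes. Fix $q>1$ and $J\in\mathbb N$. Let $\lambda=\sqrt{2\log N}$, let $(e_i)$ be the standard basis of $\mathbb R^N$, and set

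$$K=\big\{(c\,q^je_{i_j})_{|j|\le J}:\ c\ge0,\ 1\le i_j\le N\big\}\subset(\mathbb R^N)^{2J+1}.$$

This set contains a ray, so $\mathcal R(K)>0$. We first let $N\to\infty$ with $q$ and $J$ fixed.

**Unconstrained risk.** Consider the estimator that keeps the coordinates exceeding $\lambda+\sqrt\lambda$ and sets the others to zero. A coordinate of mean zero has risk $o(1/N)$. A coordinate of mean $a>0$ has risk at most

$$1+a^2\,\mathbb P(a+Z_1\le\lambda+\sqrt\lambda).$$

The last term is $o(1)$, uniformly over $a>\lambda+2\sqrt\lambda$. The remaining means form a geometric sequence, so their squares sum to at most $(\lambda+2\sqrt\lambda)^2/(1-q^{-2})$. Therefore

$$\mathcal R(K)\le(1+o(1))\frac{\lambda^2}{1-q^{-2}}.\tag{7}$$

**One block.** Let $X=t\lambda e_I$, with $I$ uniform and $0<t<1/M$. Choose $\theta$ with $M<\theta<\min\{1,1/t\}$. Let $w_i$ be the posterior probability that $I=i$ given $Y_\theta$. The posterior mode is the largest coordinate of $Y_\theta$, so

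$$\mathbb E\sum_iw_i^2\le\mathbb E\max_iw_i=\mathbb P\Big(\theta t\lambda+Z_1\ge\max_{i\ge2}Z_i\Big).$$

The right side tends to zero because $\theta t<1$. Hence $m(\theta)=t^2\lambda^2(1-\mathbb E\sum_iw_i^2)=(1-o(1))t^2\lambda^2$.

We apply Theorem 1(ii), and then let $\theta$ increase to $\min\{1,1/t\}$. Uniformly over $D\in\mathrm{Lip}_L$, the Bayes risk is at least $(\beta(t)^2-o(1))\lambda^2$, where

$$\beta(t)=L\big(\min\{t,1\}-Mt\big)_+ .$$

For $t\ge1/M$, this bound holds trivially.

**All blocks.** Take the prior on $K$ with $c=\lambda$ and independent uniform indices. Once the observations in the other blocks are fixed, the $j$-th block of $D\in\mathrm{Lip}_L$ is an $L$-Lipschitz denoiser of the $j$-th block. The one-block bounds therefore add up. With (7), this gives

$$\liminf_{N\to\infty}\frac{\mathcal R_L^{\rm lip}(K)}{\mathcal R(K)}\ge(1-q^{-2})\sum_{|j|\le J}\beta(q^j)^2 .$$

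Let $J\to\infty$ and then $q\downarrow1$. The right side converges to

$$2\int_0^\infty\beta(t)^2\,\frac{dt}t=1+2L^2\int_1^{1/M}(1-Mt)^2\,\frac{dt}t=2L^2\log\frac1M-2L=P_-(L).\qquad∎$$

## D Proof of Corollary 2 (Price in dimension $n$)

**Upper bound.** A cone other than $\{0\}$ contains two points at distance $2$, so $\mathcal R(K)\ge m_0$. The identity belongs to $\mathcal P_L$ and has risk $n$. For $L>1$, Theorem 2(i) also applies, and $P_+(L)\le C\log(e/M)$.

**Lower bound.** Take

$$K=\big\{(c\,\epsilon_j2^{-j})_{0\le j<n}:\ c\ge0,\ \epsilon_j=\pm1\big\}.$$

With $a_j=c\,2^{-j}$, the estimator $\hat x_j=2^{-j}|y_0|\operatorname{sign}(y_j)$ has risk at most

$$2\sum_j4^{-j}+8\sum_ja_j^2e^{-a_j^2/2}.$$

This is bounded by a universal constant.

Let $J=\min\{n,\lfloor\log_2(1/M)\rfloor\}$. If $J=0$, it suffices that the ratio is at least $1$. Otherwise, take $c=2^{J-1}$ and uniform signs. Flipping $\epsilon_j$, for $j<J$, moves the signal by $2^{J-j}\in[2,1/M]$. By Corollary 1, each of these $J$ coordinates has average squared error at least $m_0/4$. Thus $\mathcal R_L^{\rm lip}(K)\ge m_0J/4$. ∎

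## E Proof of Theorem 3 (Upper bound for step signals)

Write $\mathcal R=\mathcal R(\Theta_k)$. If $1/M\ge n/k$, isotonic regression gives the bound. If $M\ge1/2$, Theorem 2(i) gives it, because $P_+(L)\le P_+(2)$.

We may thus assume $0<M<1/2$. Theorem 1(i) then gives $R(D_\pi,\pi)\le4\mathcal I$. By Proposition 2, it suffices to prove

$$\mathcal I\le Ck\Big(\log\frac1M+\log\log\frac{16n}k\Big)\tag{8}$$

for every finitely supported prior $\pi$ on $\Theta_k$.

**A coarse estimate.** Let $W=MX+Z'$, with $Z'$ an independent standard Gaussian vector. The chain rule gives

$$\mathcal I=I(X;Y)-I(X;W)\le I(X;Y\mid W).$$

Let $\hat X$ be a point of the support of $\pi$ closest to $\mathbb E[X\mid W]$, and set $F=X-\hat X$. As in the proof of Theorem 2(i),

$$\mathbb E\|F\|^2\le4m(M)\le4\mathcal R/M^2.\tag{9}$$

On each constant piece of $\hat X$, the vector $F$ is nondecreasing.

**A grid depending on $W$.** Cut each piece of $\hat X$ into cells, working from each end towards the middle. When $d$ points have been covered from one end, the next cell has length $\max\{1,\lfloor M^2d\rfloor\}$, truncated at the middle. A cell $\omega$ that is not a singleton then has at least $|\omega|/M^2$ points of its piece on each side.

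Each untruncated step multiplies $d+1$ by at least $1+M^2/3$. A piece of length $\ell$ therefore has at most $CM^{-2}\log(e\ell)$ cells. By concavity, the total number of cells is at most a deterministic integer $G$ with $k\le G\le CM^{-2}k\log(en/k)$.

Let $S$ be the set of cells that contain an index $p$ with $X_p\ne X_{p+1}$. Since $|S|<k$,

$$H(S\mid W)\le k\log(eG/k).\tag{10}$$

**Approximation by a subspace.** Cut $\{1,\dots,n\}$ at the ends of the pieces of $\hat X$ and at the ends of the cells in $S$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on the resulting intervals. It depends only on $(W,S)$ and has rank at most $3k$.

The vector $F$ is constant on each of these intervals, except possibly the cells of $S$. Let $\operatorname{osc}_\omega$ denote the oscillation on $\omega$, and $F_\pm$ the positive and negative parts of $F$. Then

$$\|F-\Pi F\|^2\le\sum_\omega|\omega|\operatorname{osc}_\omega(F)^2\le2\sum_\omega|\omega|\big(\operatorname{osc}_\omega(F_+^2)+\operatorname{osc}_\omega(F_-^2)\big).$$

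On each piece, $F_+^2$ is nondecreasing. Its value at a point is therefore at least the sum of its oscillations over the cells of that piece lying to the left. Summing over points, and noting that singletons have zero oscillation, gives

$$\sum_\omega|\omega|\operatorname{osc}_\omega(F_+^2)\le M^2\|F_+\|^2.$$

The symmetric argument applies to $F_-$. Hence

$$\|F-\Pi F\|^2\le2M^2\|F\|^2.\tag{11}$$

**The information bound.** Given $(W,S)$, the mutual information between $X$ and $Y$ is at most the mean divergence of $N(X,I_n)$ from any fixed law. We choose the law $N(\hat X,\ M^{-2}\Pi+I_n-\Pi)$. With (11) and (9), this gives

$$I(X;Y\mid W,S)\le3k\log\frac1M+\frac{M^2}2\mathbb E\|F\|^2+\frac12\mathbb E\|F-\Pi F\|^2\le3k\log\frac1M+6\mathcal R .$$

Finally, $I(X;Y\mid W)\le H(S\mid W)+I(X;Y\mid W,S)$. Together with (10) and the bound $\mathcal R\le Ck\log\log(16n/k)$ from [9], this proves (8). ∎
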